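\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}

\title{Conditioning of the mechanical normal form\\ of underactuated state-space systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work determines how ill-conditioned the best transformation to mechanical normal form can be. Consider a real system with $2m$ states, $1\le p\le m$ independent inputs and a state matrix of norm at most one. Let $\delta$ be the spectral norm of the smallest real change of the state matrix after which no such form exists. The least condition number lies between $\delta^{-1}$ and $C\delta^{-\nu}$, where $C$ is an absolute constant. The sharp exponent $\nu$ is found for all $m$ and $p$. It takes the four values $1$, $4/3$, $3/2$ and $2$, and it equals $1$ only for $p=m$.
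\end{abstract}

\section{Introduction}
Identification and model reduction usually deliver first order models, even if the plant is known to be mechanical. Procedures that recover second order equations were given by Alvin and Park \cite{AP} and by Houlston \cite{Ho}. Salimbahrami and Lohmann \cite{SL} proved existence for controllable single-input single-output systems of even order with vanishing first Markov parameter. Chahlaoui and Van Dooren \cite{CV} expressed the problem through rank conditions on an auxiliary matrix. Mayet and Kammermeier \cite{MK} consider several inputs. They observe that a subspace remains to be chosen if there are fewer inputs than degrees of freedom, and that some choices make the transformation singular. They propose to select it by minimizing a measure of non-orthogonality.

This raises the question of how good the best choice is. In many numerical problems the condition number is comparable to the inverse distance to the nearest unsolvable problem \cite{De}. It is shown here that the mechanical normal form obeys this rule for fully actuated systems, and violates it for every smaller positive number of inputs. The worst case is determined for each number of states and inputs, up to a factor that depends on neither. Distances always refer to real perturbations of the state matrix with the input matrix fixed.

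No earlier answer is known to the author. The closest quantitative results have no input constraint. Stampfli \cite{St} relates the norm of commutators with an operator to its distance from the scalars, and Ber, Borst and Sukochev \cite{BBS} give operator inequalities of this kind for normal operators. Chen et al.\ \cite{Ch} bound the smallest singular value of a block Krylov matrix with a Gaussian starting block, for symmetric matrices with distinct eigenvalues. The transformation studied here is also a block Krylov matrix, but the state matrix is arbitrary and the starting block has to annihilate the inputs.

Three known ideas are adapted in the proofs: the maximal volume principle \cite{GE,GT}, the orthogonality condition for the best scalar approximation of a matrix \cite{St,BS}, and the multilinear Phelps lemma \cite{ACGZ}. The versions that are needed are proved below.

\section{Conditioning of the Mechanical Normal Form}
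Let $\dot x=Ax+Bu$ with $A\in\R^{2m\times2m}$, $B\in\R^{2m\times p}$ and $\operatorname{rank}B=p$, where $1\le p\le m$. The number of unactuated degrees of freedom is $r=m-p$. Norms are Euclidean or spectral unless stated otherwise, and singular values $\sigma_k$ are in decreasing order. The notation $a\lesssim b$ means $a\le Cb$ with an absolute constant $C$.

An invertible real matrix $T$ yields the \emph{mechanical normal form} if
\[
TAT^{-1}=\bmat{0&I\\ \ast&\ast},\qquad TB=\bmat{0\\ \ast}
\]
with blocks of $m$ rows. Equivalently, $T^T=[X,\ A^TX]$ with $B^TX=0$ \cite{MK}. The optional normalization of $TB$ in \cite{MK} is not imposed, so only $\cW=\operatorname{im}B$ matters. The quantity of interest is the infimum $\kappa$ of $\|T\|\|T^{-1}\|$ over these $T$.

For an $m$-dimensional subspace $\cV\supset\cW$, let $N:\cV\to\cV^\perp$ be the off-diagonal block of $A$. Put
\[
\gamma(\cV)=\sigma_m(N),\qquad \gamma=\max_{\cV}\gamma(\cV).
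\]
Given $T$, take $\cV=\ker X^T$. For $v\in\cV$ one has $|Tv|=|X^TNv|\le\|T\||Nv|$. Conversely, given $\cV$, take an orthonormal basis $X$ of $\cV^\perp$. On $\cV\oplus\cV^\perp$ this gives $T=\bmat{0&I\\N&M}$ with $\|M\|\le\|A\|$. For $\|A\|\le1$ one has $\|T\|^2\le2$, and block inversion gives $\|T^{-1}\|^2\le3/\gamma(\cV)^2$. Hence
\begin{equation}\label{eq:kappa}
1/\gamma\le\kappa\le\sqrt6/\gamma\qquad\text{if }\|A\|\le1 .
\end{equation}

Let $\cU=\cW^\perp$, which has dimension $m+r$. Denote by $K:\cW\to\cU$ and $G:\cU\to\cU$ the corresponding blocks of $A$, and define
\begin{equation}\label{eq:delta}
\delta_1=\sigma_p(K),\qquad \delta_2=\min_{\mu\in\R}\sigma_m([K,\ G-\mu I]),\qquad \delta=\min(\delta_1,\delta_2).
\end{equation}
The second quantity resembles Eising's formula for the distance to uncontrollability \cite{Ei}. Since $N|_\cW$ is a compression of $K$ and $N$ is a compression of $[K,\ G-\mu I]$, it follows that $\gamma\le\delta$. Both $\gamma$ and $\delta$ are positively homogeneous and $1$-Lipschitz in $A$, and neither changes under a shift $A\mapsto A-\mu I$. If $p=m$, then $\cV=\cW$ and $\gamma=\delta_1=\delta$. From now on let $r\ge1$ and $\delta>0$.

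The orthogonal complement $\cE$ of $\operatorname{im}K$ in $\cU$ has dimension $2r$. Let $\ell:\cU\to\cE$ be the orthogonal projection and $\varphi=K^+$ the pseudoinverse, so that $\|\varphi\|=1/\delta_1$. Put
\[
g_\mu=\ell(G-\mu I),\qquad \psi_\mu=\varphi(G-\mu I).
\]
Every candidate has the form $\cV=\cW\oplus\cS$ with an $r$-dimensional $\cS\subset\cU$. For an orthonormal basis $S$ of $\cS$, set
\[
f(\cS)=\det[\ell S,\ g_0S].
\]
This number does not depend on the choice of $S$, and $g_0$ may be replaced by any $g_\mu$. If $f(\cS)\ne0$ and $\lambda\in\R$, there are unique linear maps $\alpha,\beta:\cU\to\cS$ with
\begin{equation}\label{eq:ab}
\ell z=\ell\alpha z+g_\lambda\beta z\qquad(z\in\cU).
\end{equation}
The map $\beta$ is independent of $\lambda$. For $w\in\cW$ and $x\in\cS$, the vector $z=N(w+x)$ equals $Kw+(G-\lambda I)x+x'$ for some $x'\in\cS$. Applying $\ell$ gives $x=\beta z$ and $x'=\alpha z$. Applying $\varphi$ gives $w=(\varphi-\psi_\lambda\beta-\varphi\alpha)z$. Therefore
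\begin{equation}\label{eq:cost}
1/\gamma\le1/\gamma(\cV)\le\|\beta\|+\|\varphi\|+\|\psi_\lambda\beta+\varphi\alpha\|.
\end{equation}

\subsection{Candidate of Maximal Volume}\label{sec:general}
Two $r$-dimensional subspaces are \emph{neighbors} if their intersection has dimension at least $r-1$. A subspace $\cS$ is \emph{$\omega$-dominant} if $f(\cS)\neq0$ and $|f(\cS')|\le\omega|f(\cS)|$ for all neighbors $\cS'$. The next lemma is proved in App.~\ref{app:dom}.

\begin{lemma}\label{lem:dom}
Let $\cU$ carry any inner product, which is used for the bases in $f$ and for all norms in this statement. Let $g_0:\cU\to\cE$ be any linear map and $g_\mu=g_0-\mu\ell$. Let $\cS$ be $\omega$-dominant and $s=1/\|\beta\|$. Then there are $\lambda\in\R$ and an $(r+1)$-dimensional subspace $\cY\subset\cE$ with
\[
\|\alpha\|\le C_\omega,\qquad \|y^Tg_\lambda\|\le C_\omega s\,\|y^T\ell\|\quad(y\in\cY),
\]
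where $C_\omega\geq1$ depends only on $\omega$.
\end{lemma}

Fix an $r$-dimensional $\cS_0\subset\cE$. If $p=1$, choose it inside $\cE\cap\ker\psi_0$, which has dimension at least $2r-1\ge r$. An arbitrarily small change of $g_0$, with $K$ and $\psi_0$ fixed, makes $f(\cS_0)\ne0$. Both sides of the inequalities \eqref{eq:general} and \eqref{eq:32} below are continuous in $A$, so $f(\cS_0)\ne0$ may be assumed in their proofs.

Apply the lemma, with the Euclidean inner product, to a maximizer of $|f|$. For $y\in\cY$ one has $y^T[K,\ G-\lambda I]=[0,\ y^Tg_\lambda]$. This matrix has $m+r$ rows and $\dim\cY=r+1$, so $\delta_2\le C_1s$. The same vectors show that $|\lambda|\le\|A\|+C_1s$. Eq.~\eqref{eq:cost} gives
\begin{equation}\label{eq:euclid}
\frac1{\gamma(\cV)}\lesssim\frac1s+\frac1{\delta_1}+\frac{\|A\|}{s\delta_1}.
\end{equation}
Since $\delta_1,\delta_2\le\|A\|$, it follows that
\begin{equation}\label{eq:general}
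\delta_1\delta_2\lesssim\gamma\|A\|.
\end{equation}

In particular, the normal form exists if and only if $\delta>0$.\footnote{The minimum over $\mu$ in Eq.~\eqref{eq:delta} is essential. The system $\dot x_1=u$, $\dot x_2=x_1$, $\dot x_3=x_3$, $\dot x_4=x_4$ meets the rank conditions of \cite[Thm.~2.1]{MK}. However, $[K,\ G-I]$ has rank one, so there is no normal form. That theorem is not used here.} A perturbation of $A$ of norm less than $\delta$ preserves this condition. Truncating a singular value decomposition of $K$ or of $[K,\ G-\mu I]$ destroys it with a perturbation of norm $\delta$. Thus $\delta$ is exactly the distance to the systems without a normal form.

\subsection{Candidates for \texorpdfstring{$p=m-1$ and $p=1$}{p=m-1 and p=1}}\label{sec:32}
If there is only one unactuated degree of freedom or only one input, a different choice of $\cS$ yields
\begin{equation}\label{eq:32}
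\delta^{3/2}\lesssim\gamma\|A\|^{1/2}.
\end{equation}
Scale $A$ so that $\delta=1$, and write $\|A\|=R^2$ with $R\ge1$. Then $\|\varphi\|\le1$, and the claim is $1/\gamma\lesssim R$. By Eq.~\eqref{eq:euclid} it holds if the candidate of maximal volume has $s\ge R$. One may therefore assume that
\begin{equation}\label{eq:prelim}
\sigma_r(g_{\lambda_0})\le C_1R\quad\text{for some }|\lambda_0|\lesssim R^2 .
\end{equation}

For each $\mu$ there is an $m$-dimensional space of pairs $(w,x)$ with $|Kw+(G-\mu I)x|\ge|(w,x)|$. Imposing the $p$ conditions $w=-\psi_\mu x$ shows that
\begin{equation}\label{eq:graph}
|g_\mu x|^2\ge|x|^2+|\psi_\mu x|^2\quad\text{on an $r$-dimensional subspace of }\cU.
\end{equation}
Introduce the weighted norms
\[
|x|_\mu=\bigl(|x|^2+R^{-2}|\psi_\mu x|^2\bigr)^{1/2},\qquad\text{which satisfy}\quad |x|_0\le(1+|\mu|/R)\,|x|_\mu .
\]
Let $\theta(\mu)$ be the $r$th singular value of $g_\mu$ as a map from $(\cU,|\cdot|_\mu)$ to the Euclidean space $\cE$. Eq.~\eqref{eq:graph} gives $\theta(\mu)\ge1$. In each of the two cases below, $A$ is first shifted by an amount $\lesssim R^2$, and all symbols then refer to the shifted matrix. Thus $|x|\le|x|_0\lesssim R|x|$.

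\paragraph{One unactuated degree of freedom.}
Let $r=1$. Then $\cY=\cE$ in Lemma~\ref{lem:dom}, and $\sigma_r$ is the norm. Shift so that $\lambda_0=0$, and hence $\|g_0\|\le C_1R$. The convex function $\vartheta(\mu)=\max_{|x|_0=1}|g_\mu x|$ satisfies
\[
\vartheta(\mu)\gtrsim1+|\mu|/R.
\]
For $|\mu|\le2C_1R$ this follows from $\theta(\mu)\ge1$. For larger $|\mu|$, a unit vector $x\in\cE$ has $|g_\mu x|\ge|\mu|/2$ and $|x|_0\lesssim R$.

Let $\lambda$ minimize $\vartheta$, and write $\vartheta=\vartheta(\lambda)$. The one-sided derivatives of $\vartheta(\cdot)^2$ at $\lambda$ are the extreme values of $-2(g_\lambda x)^T\ell x$ on the unit sphere of the top singular subspace. Zero lies between them, so this quadratic form has a zero on that sphere. Consequently there are a vector $x_1$ and an orthonormal basis $e_1,e_2$ of $\cE$ with
\[
|x_1|_0=1,\qquad g_\lambda x_1=\vartheta e_1,\qquad \ell x_1=te_2,\quad t\ge0.
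\]
Take $\cS=\R x$, where $x=x_1+\rho e_2$ and $\rho=1/(2|e_2|_0)\gtrsim1/R$. Then
\[
|x|_0\le3/2,\qquad |g_\lambda x-\vartheta e_1|\le\vartheta/2,\qquad \ell x=(t+\rho)e_2.
\]
The solution of $\ell z=a\,g_\lambda x+b\,\ell x$ therefore has $|a|\le2|z|/\vartheta$ and $|b|\le2|z|/\rho$. This means $\|\beta\|\lesssim1$ and $\|\alpha\|\lesssim R$. Moreover $|\psi_\lambda x|\lesssim R+|\lambda|\lesssim R\vartheta$, so $\|\psi_\lambda\beta\|\lesssim R$. Eq.~\eqref{eq:cost} proves the claim.

\paragraph{One input.}
Let $p=1$, so that $\varphi$ and $\psi_\mu$ are linear functionals. Every $\psi_\mu$ vanishes on $\cS_0$, which gives $\theta(\mu)\ge|\mu|-R^2$. By Eq.~\eqref{eq:prelim}, $\theta$ attains its minimum $\theta_0$ at some $|\mu|\lesssim R^2$, and $1\le\theta_0\lesssim R$. Shift this point to zero. Let $e\in\cU$ be a Euclidean unit vector such that $\psi_0$ vanishes on $e^\perp$. Using $|\cdot|_0$-orthonormal bases, define $f$ and $h$ by
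\begin{equation}\label{eq:fh}
\det\bigl[\ell S,\ (g_0+\tau(\ell e)\psi_0)S\bigr]=f(\cS)+\tau h(\cS)\qquad(\tau\in\R).
\end{equation}
The following fact is proved in App.~\ref{app:mult}.

\begin{lemma}\label{lem:mult}
There is an absolute constant $\omega\ge1$ with the following property. If $|f|\le F$ wherever $h=0$, then for every $\cS$ there is a $\tau$ such that $|f+\tau h|\le\omega F$ on all neighbors of $\cS$.
\end{lemma}

Choose $\cS$ to maximize $|f|-|h|/(6R)$, and let $F$ be the maximum. Since $h(\cS_0)=0$ and $f(\cS_0)\ne0$, one has $F>0$. The lemma applies, and $\tau$ may be taken in $J=[-1/(6R),1/(6R)]$. Indeed, for each neighbor the interval $\{\tau':|f+\tau'h|\le\omega F\}$ contains $\tau$ and meets $J$. It therefore contains the point of $J$ nearest to $\tau$.

With this choice $|f(\cS)+\tau h(\cS)|\ge F$. Hence $\cS$ is $\omega$-dominant for $\tilde g_0=g_0+\tau(\ell e)\psi_0$ in the norm $|\cdot|_0$. Lemma~\ref{lem:dom} provides $s,\lambda,\cY$ and maps $\tilde\alpha,\tilde\beta$. Since $|\tau\psi_0x|\le|x|_0/6$,
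\begin{equation}\label{eq:Y}
|y^Tg_\lambda x|\le s'|y||x|_0\quad(y\in\cY,\ x\in\cU),\qquad s'=C_\omega s+1/6 .
\end{equation}

The next step is to compare $\lambda$ with $s$. By the definition of $\theta_0$, the bound $|y^Tg_0x|\le\theta_0|y||x|_0$ holds for all $y$ in another $(r+1)$-dimensional subspace of $\cE$. Its intersection with $\cY$ has dimension at least two and contains a unit vector $y\perp e$. Taking $x=y$, for which $|x|_0=1$, gives $|\lambda|\le s'+\theta_0$. Eq.~\eqref{eq:Y} also gives
\[
\theta_0\le\theta(\lambda)\le(1+|\lambda|/R)s'.
\]
If $s'\le R/2$, these two inequalities imply $\theta_0\le3s'=3C_\omega s+1/2$, and so $\theta_0\le6C_\omega s$. If $s'>R/2$, then $s\gtrsim R\gtrsim\theta_0$. In both cases
\begin{equation}\label{eq:center}
1+|\lambda|\lesssim s .
\end{equation}

It remains to pass from $\tilde g_0$ back to $g_0$. Since $|f(\cS)|\ge F$, the maps $\alpha,\beta$ of Eq.~\eqref{eq:ab} exist. The determinant formula for a rank one update gives $\psi_0\beta e=h(\cS)/f(\cS)$, so $|\psi_0\beta e|\le6R$. Comparing Eq.~\eqref{eq:ab} for $g_0$ and $\tilde g_0$ yields
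\[
\beta z=\tilde\beta z+\tau(\psi_0\tilde\beta z)\beta e,\qquad
(\alpha z,\beta z)=(\tilde\alpha\tilde z,\tilde\beta\tilde z)\quad\text{with}\quad\tilde z=z+\tau(\psi_0\beta z)e .
\]
For $z\perp e$, the first identity gives $|\psi_0\beta z|\le2|\psi_0\tilde\beta z|\le2R|z|/s$. Hence $\|\psi_0\beta\|\lesssim R$. It follows that $|\tilde z|\lesssim|z|$ and $|\tilde z|_0\lesssim R|z|$ for all $z$. The second identity now gives the Euclidean bounds $\|\alpha\|\lesssim R$ and $\|\beta\|\lesssim R/s$. By Eq.~\eqref{eq:center},
\[
\|\psi_\lambda\beta\|\le\|\psi_0\beta\|+|\lambda|\|\beta\|\lesssim R.
\]
Eq.~\eqref{eq:cost} completes the proof of Eq.~\eqref{eq:32}.

\subsection{Sharp Exponents}
The two cases above overlap for four states and one input. There the two terms of $\psi_\lambda\beta+\varphi\alpha$ can be made to cancel in part, and App.~\ref{app:four} obtains
\begin{equation}\label{eq:43}
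\delta^{4/3}\lesssim\gamma\|A\|^{1/3}.
\end{equation}
The examples in App.~\ref{app:ex} show that no further improvement is possible. Together with Eqs.~\eqref{eq:kappa}, \eqref{eq:general} and \eqref{eq:32}, this establishes the main result.

\begin{theorem}[Conditioning of the Mechanical Normal Form]\label{thm}
There is an absolute constant $C$ with the following property. Let $(A,B)$ be a real system with $2m$ states, $\|A\|\le1$ and $p$ independent inputs, $1\le p\le m$. The number $\delta$ of Eq.~\eqref{eq:delta} is the least norm of a real matrix $\Delta$ for which $(A+\Delta,B)$ has no mechanical normal form. If $\delta>0$, then
\[
\frac1\delta\le\kappa\le C\min\Bigl(\frac1{\delta_1\delta_2},\ \frac1{\delta^{\nu}}\Bigr),\qquad
\nu=\begin{cases}
1,&p=m,\\
4/3,&m=2,\ p=1,\\
3/2,&m\ge3,\ p\in\{1,m-1\},\\
2,&2\le p\le m-2.
\end{cases}
\]
Conversely, for all such $m,p$ and every $0<d\le1/4$ there is a system with $\|A\|\le1$, $\delta\ge d$ and $\kappa\ge(4d)^{-\nu}$.
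\end{theorem}

\section{Numerical Implementation}
The bound $C/(\delta_1\delta_2)$ can be reached without global optimization. Let $\|A\|\le1$, $r\ge1$ and $\delta>0$. Start from any $\cS$ with $f(\cS)\ne0$. Since the normal form exists, a uniformly random subspace has this property almost surely.

The proof in App.~\ref{app:dom} needs dominance only at a bounded number of pairs $(v,z)$. These are the top singular pairs of the forms $b$ and $d$, and the normalized pairs in Eq.~\eqref{eq:tests}. In the latter, $v$ and $z$ are top singular vectors of the block of $b$ or $c$ that is being estimated. For each pair, evaluate the ratio \eqref{eq:ratio} at $t=\pm\pi/4$ and $t=\pi/2$. If one value exceeds $2$ in modulus, move to that neighbor and repeat.

If none does, the conclusion of Lemma~\ref{lem:dom} holds with $\omega=2$. By Sec.~\ref{sec:general}, an orthonormal basis $X$ of $(\cW\oplus\cS)^\perp$ then gives $\|T\|\|T^{-1}\|\lesssim1/(\delta_1\delta_2)$. Hadamard's inequality gives $|f|\le1$, so in exact arithmetic there are at most $\log_2(1/|f(\cS_{\rm start})|)$ moves. Each takes a fixed number of matrix products and singular value decompositions of order at most $2m$. This procedure is not claimed to attain the exponents $3/2$ and $4/3$.

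\section{Conclusion}
The worst conditioning of the best transformation to mechanical normal form has been determined, up to an absolute factor, for all numbers of states and inputs. The loss relative to $1/\delta$ is caused by the inputs, since without them only the term $1/s\lesssim1/\delta_2$ remains in Eq.~\eqref{eq:euclid}. The constants have not been optimized, and the one in Lemma~\ref{lem:mult} comes from a compactness argument. The examples with $\nu=2$ rely on the distance being real, and the corresponding question for complex perturbations is left open.

\appendix
\section{Dominant Subspaces}\label{app:dom}
This appendix proves Lemma~\ref{lem:dom}. For $v\in\cS$ and $z\in\cS^\perp$, define the bilinear forms
\[
a=s\langle v,\beta z\rangle,\quad
b=\tfrac12\langle v,(\beta g_\lambda-\alpha)z\rangle,\quad
c=s^{-1}\langle v,\alpha g_\lambda z\rangle,\quad
d=\tfrac12\langle v,(\beta g_\lambda+\alpha)z\rangle .
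\]
On $\cS$ one has $\alpha=\beta g_\lambda=I$ and $\beta=\alpha g_\lambda=0$. In particular $\|a\|=1$. Choose unit vectors with $a(v_0,z_0)=1$. Increasing $\lambda$ by $\mu$ replaces $b$ by $b-\mu a/s$, so $\lambda$ can be fixed by the condition $b(v_0,z_0)=0$.

Let $v,z$ be unit vectors. In an orthonormal basis of $\cS$ containing $v$, replace $v$ by $v\cos t+z\sin t$. This gives a neighbor and changes two columns of the determinant. It multiplies $f$ by
\begin{equation}\label{eq:ratio}
\det\left(\cos t\,I+\sin t\bmat{d-b&sc\\a/s&d+b}\right)=(\cos t+d\sin t)^2-Q\sin^2t,\qquad Q=b^2+ac .
\end{equation}
Dominance at $t=\pm\pi/4$ gives $|d|\le\omega$. Dominance at $t=\pi/2$ and homogeneity then give $|Q(v,z)|\le\rho^2\|v\|^2\|z\|^2$ for all $v,z$, where $\rho^2=\omega+\omega^2$.

Now take unit vectors $v\perp v_0$ and $z\perp z_0$. Then $a(v_0,z)=a(v,z_0)=0$, and expansion gives
\begin{equation}\label{eq:tests}
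\begin{gathered}
Q(v_0,z_0)=c(v_0,z_0),\qquad Q(v_0,z)=b(v_0,z)^2,\qquad Q(v,z_0)=b(v,z_0)^2,\\
\tfrac12\sum_{i=\pm1}i\,Q(v_0,z_0+iz)=c(v_0,z),\qquad
\tfrac12\sum_{i=\pm1}i\,Q(v_0+iv,z_0)=c(v,z_0),\\
\tfrac14\sum_{i,j=\pm1}ij\,Q(v_0+iv,z_0+jz)=c(v,z)+a(v,z)c(v_0,z_0)+2b(v_0,z)b(v,z_0).
\end{gathered}
\end{equation}
The four blocks of $c$ thus have norms at most $\rho^2$, $2\rho^2$, $2\rho^2$ and $7\rho^2$. Hence $\|c\|\le8\rho^2$, and $b^2=Q-ac$ gives $\|b\|\le3\rho$. Consequently $\|\alpha\|$, $\|\beta g_\lambda\|$ and $\|\alpha g_\lambda\|/s$ are at most a constant $C'$ that depends only on $\omega$.

For $v\in\cS$ and $t\in\R$, the functional $\langle v,\alpha\,\cdot\rangle+ts\langle v_0,\beta\,\cdot\rangle$ vanishes on $\ker\ell$. It therefore equals $y^T\ell$ for some $y\in\cE$, and $\|y^Tg_\lambda\|\le C's(\|v\|+|t|)$. Evaluation on $\cS$ and at $z_0$ gives $\|y^T\ell\|\ge\|v\|$ and $\|y^T\ell\|\ge|t|-C'\|v\|$. Thus $\|v\|+|t|\le(2+C')\|y^T\ell\|$, and these vectors $y$ form the required subspace $\cY$ of dimension $r+1$.

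\section{Existence of the Multiplier}\label{app:mult}
This appendix proves Lemma~\ref{lem:mult}.

\subsection{Forms on Flags}
Fix $1\le j\le n$. A \emph{flag form} is a function of $[q_1,\dots,q_n]\in SO(n)$ given by a bilinear form evaluated at $q_1\wedge\dots\wedge q_{j-1}$ and $q_1\wedge\dots\wedge q_j$. These functions form a finite-dimensional space, taken with the maximum norm. There is a constant $C_{j,n}$ such that, for flag forms $f,h$ and $F\ge0$,
\begin{equation}\label{eq:flag}
|f|\le F\text{ on }\{h=0\}\quad\Longrightarrow\quad\operatorname{dist}(f,\R h)\le C_{j,n}F .
\end{equation}
This is trivial for $h=0$. If it fails in general, there are sequences with $\|h_k\|=\|f_k\|=\operatorname{dist}(f_k,\R h_k)=1$ and $|f_k|\le1/k$ on $\{h_k=0\}$. Pass to limits $f,h$. Then $\|h\|=\operatorname{dist}(f,\R h)=1$.

Consider the two subgroups that rotate the columns $1,\dots,j$ and the columns $j,\dots,n$. On an orbit of either one, unless it is a point, one of the two wedge products is fixed and the other runs through the unit sphere of a linear space. Flag forms are linear on this sphere. If $h$ does not vanish identically on it, the kernels of $h_k$ converge to the kernel of $h$. Hence $f$ vanishes on that kernel and is a multiple of $h$ on the orbit.

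On $\{h\ne0\}$, the quotient $f/h$ is therefore annihilated by the left-invariant vector fields of both subgroups. Their brackets generate $\mathfrak{so}(n)$, so $f/h$ is locally constant. By analyticity $f\in\R h$, which is a contradiction.

\subsection{Reduction to Bounded Dimension}
Return to $f,h$ of Eq.~\eqref{eq:fh} and use the inner product of $|\cdot|_0$. In it, $\mathcal H=e^\perp$ is still orthogonal to $\hat e=e/|e|_0$. Let $\cS_*$ maximize $|h|$ among the neighbors of $\cS$. If $h(\cS_*)=0$, take $\tau=0$. Otherwise take $\tau=-f(\cS_*)/h(\cS_*)$, and note that $\cS_*\not\subset\mathcal H$ and $e\notin\cS_*$.

Let $\cS'$ be any neighbor of $\cS$. The spaces
\[
\mathcal L=\cS_*\cap\cS'\cap\mathcal H,\qquad \mathcal M=\cS_*+\cS'+\R e
\]
have dimensions at least $r-3$ and at most $r+3$, respectively. Put $j=r-\dim\mathcal L$ and identify $(\mathcal M\cap\mathcal H)\ominus\mathcal L$ with $\R^n$. Then $1\le j\le n\le5$.

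Every $r$-dimensional subspace between $\mathcal L$ and $\mathcal M$ has an orthonormal basis $[S^0,\ q_j\cos t+\hat e\sin t]$ with $[q_1,\dots,q_n]\in SO(n)$. Here $S^0$ consists of a fixed basis of $\mathcal L$ and $q_1,\dots,q_{j-1}$. On this family
\[
f=f_0\cos^2t+f_1\cos t\sin t+f_2\sin^2t,\qquad h=h_1\cos t\sin t,
\]
where
\begin{align*}
f_1&=\det[\ell S^0,\ell q_j,g_0S^0,g_0\hat e]+\det[\ell S^0,\ell\hat e,g_0S^0,g_0q_j],\\
h_1&=(\psi_0\hat e)\det[\ell S^0,\ell q_j,g_0S^0,\ell e]
\end{align*}
are flag forms. The hypothesis at $t=0$ and $t=\pi/2$ gives $|f_0|,|f_2|\le F$. At $t=\pi/4$ it gives $|f_1|\le4F$ wherever $h_1=0$.

By Eq.~\eqref{eq:flag} there is a $\tau'$ with $|f+\tau'h|\le C''F$ on the whole family, where $C''=1+2\max_{j\le n\le5}C_{j,n}$. Evaluation at $\cS_*$ gives $|\tau-\tau'||h(\cS_*)|\le C''F$. Since $|h(\cS')|\le|h(\cS_*)|$, it follows that $|f(\cS')+\tau h(\cS')|\le2C''F$. The lemma holds with $\omega=2C''$.

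\section{Four States and One Input}\label{app:four}
This appendix proves Eq.~\eqref{eq:43}. Choose an orthonormal basis $e_1,e_2$ of $\cE$ with $\psi_0e_1=0$, so that $Ge_1=\mu e_1+ae_2$. The candidate $\cS=\R e_1$ gives $\gamma\ge\min(\delta_1,|a|)$, which suffices if $|a|\ge\delta/2$. Otherwise $\gamma\ge|a|$. Subtracting $ae_2e_1^T$ from $A$ then at most doubles $\gamma$ and $\|A\|$, and at most halves $\delta$. After a further shift and scaling, it is enough to prove $1/\gamma\lesssim R$ under the assumptions
\[
Ge_1=0,\qquad\delta=1,\qquad\|A\|=R^3 .
\]

Let $\cS=\R x$ with $x=x'+t_1e_1$ and $x'\perp e_1$. The numbers
\[
t_2=e_2^Tx,\qquad \eta_i=e_i^Tg_0x,\qquad \xi=\psi_0x,\qquad \zeta=\varphi x
\]
depend only on $x'$. Put $q=t_1\eta_2-t_2\eta_1$ and $D=t_2\xi-\eta_2\zeta$. Cramer's rule in Eq.~\eqref{eq:ab} with $\lambda=0$ turns Eq.~\eqref{eq:cost} into
\begin{equation}\label{eq:c1}
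\frac1\gamma\le1+\frac{|x||\ell x|+|t_1\xi-\eta_1\zeta|+|D|}{|q|}.
\end{equation}
If $|x'|\lesssim1$ and $|t_2|\le|t_1|\lesssim1$, a suitable sign of $t_1$ gives
\begin{equation}\label{eq:c2}
\frac1\gamma\lesssim1+\frac{|t_1|(1+|\xi|)+|\eta_1|+|\eta_2|}{|t_1\eta_2|+|t_2\eta_1|}.
\end{equation}
By Eq.~\eqref{eq:graph}, which uses only $\delta=1$, there is an $x_0$ with $|g_0x_0|=1$, $|x_0|\le1$ and $|\psi_0x_0|\le1$. Its $e_1$-component may be removed. A superscript $0$ marks the values for $x'=x_0$. Put $M=|\psi_0e_2|\le R^3$. Each of the following cases assumes that the earlier ones do not apply.

\paragraph{Case 1: $|\eta_2^0|\ge1/2$.} Eq.~\eqref{eq:c2} with $x'=x_0$ and $|t_1|=1$ gives $1/\gamma\lesssim1$. In the remaining cases $|\eta_1^0|\ge1/2$.

\paragraph{Case 2: $|t_2^0|\ge1/R$.} Eq.~\eqref{eq:c2} with $x'=x_0$ and $|t_1|=|t_2|$ gives $1/\gamma\lesssim R$.

\paragraph{Case 3: $M\le R^2$.} Take $x'=x_0\pm(2/R)e_2$, with the sign chosen so that $|\eta_1|\ge1/2$. Then $1/R\le|t_2|\le3/R$ and $|\xi|\le3R$. Eq.~\eqref{eq:c2} with $|t_1|=|t_2|$ gives $1/\gamma\lesssim R$.

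\paragraph{Case 4: $M>R^2$.} Put $\varepsilon_0=R/M\in[R^{-2},R^{-1}]$ and $x'=x_0+\varepsilon e_2$. As functions of $\varepsilon$, $\eta_1$ is affine and $D$ is quadratic with leading coefficient $\pm M$. Choose $\varepsilon\in[2\varepsilon_0,3\varepsilon_0]$ at distance at least $\varepsilon_0/8$ from their at most three complex zeros. Factoring the two polynomials gives $|\eta_1|\ge|\eta_1^0|/25$ and $|D|\ge R\varepsilon_0/64$. Hence
\[
1\lesssim|\eta_1|\lesssim\varepsilon_0R^3,\qquad R\le|\xi|\le4R,\qquad |t_2|\le4/R,\qquad|\zeta|\le1 .
\]
The choice $t_1=\eta_1\zeta/\xi$ removes the middle term in Eq.~\eqref{eq:c1} and gives $q=-\eta_1D/\xi$. Thus $|D|/|q|\lesssim R$. Finally $|q|\gtrsim|\eta_1|\varepsilon_0$, $|\ell x|\lesssim|\eta_1|/R$ and $|x|\lesssim\varepsilon_0R^2$, so $|x||\ell x|/|q|\lesssim R$ as well.

\section{Examples of Ill-Conditioned Normal Forms}\label{app:ex}
Let $L\ge1$. Apart from Case 1, the examples are direct sums of the following blocks, where each occurrence of $u$ is a separate input:
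\[
\begin{array}{ll}
\text{double integrator:}&\dot w=u,\quad\dot k=w,\\
\text{triple integrator:}&\dot w=u,\quad\dot k=w,\quad\dot t=k,\\
\text{biased integrator:}&\dot w=u,\quad\dot k=w+Le,\quad\dot e=0,\\
\text{oscillator:}&\dot a=b,\quad\dot b=-a .
\end{array}
\]
Bold letters denote the coordinate vectors of these states. In every example $\|A\|\le2L$ and $\delta_1=1$. The value of $\delta_2$ is bounded below by a block diagonal submatrix of $[K,\ G-\mu I]$, built from the following pieces.
\begin{itemize}
\item A row $k$ with its column $w$ contributes the singular value $1$.
\item An oscillator contributes two singular values $\sqrt{1+\mu^2}$.
\item If $\dot t=k$, the rows $k,t$ and columns $w,k,t$ form $\bmat{1&-\mu&0\\0&1&-\mu}$. Both its singular values are at least $\sqrt{1-|\mu|+\mu^2}>1/2$.
\end{itemize}
In each case this supplies at least $m$ singular values, so $\delta\ge1/2$.

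It will be shown that $\gamma\le2L^{1-\nu}$. With $L=1/(4d)$, the matrix $A/(2L)$ then has $\delta\ge d$ and $\kappa\ge L^\nu$, as stated in Thm.~\ref{thm}. For $p=m$ it suffices to multiply the state matrix of $m$ double integrators by $d$.

Since $N$ is square, $\gamma(\cV)$ is at most $|Av|/|v|$ for $v\in\cV$, and at most $|A^Ty|/|y|$ for $y\perp\cV$. In Cases 1 and 2, $\cS$ is spanned by a unit vector $x$, whose coordinates in $\cU$ may be assumed nonzero by continuity.

\subsection{Case 1: $m=2$, $p=1$}
Take a biased integrator and append a state with $\dot t=k$. Then $\gamma(\cV)^2\le|\det N|=|x_kx_e|$. The vector $v=x-Lx_e\mathbf w$ has $Av=x_k\mathbf t$, so $\gamma(\cV)\le|x_k|/(L|x_e|)$. Multiplying the two bounds gives $\gamma\le L^{-1/3}$.

\subsection{Case 2: $m\ge3$, $p=m-1$}
Take a biased integrator $(w_1,k_1,e)$, a triple integrator $(w_2,k_2,t)$ and $p-2$ double integrators. The vectors $v=x-Lx_e\mathbf w_1\in\cV$ and $y=x_e\mathbf k_2-x_{k_2}\mathbf e\perp\cV$ satisfy $Av=x_{k_2}\mathbf t$ and $A^Ty=x_e\mathbf w_2$. Hence
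\[
\gamma(\cV)\le\min\Bigl(\frac{|x_{k_2}|}{L|x_e|},\ \frac{|x_e|}{|x_{k_2}|}\Bigr)\le L^{-1/2}.
\]

\subsection{Case 3: $m\ge3$, $p=1$}
Take a biased integrator, $m-2$ oscillators and one decoupled constant state. The count of singular values is $1+2(m-2)\ge m$. Let $\ell x$, with $x\in\cS$, be the orthogonal projection of $\mathbf e$ onto $\ell\cS$. With $\varepsilon=|\ell x|$ one has $x_e=\varepsilon^2$. For $y=\mathbf e-\ell x\perp\cV$ and $v=x-L\varepsilon^2\mathbf w\in\cV$, only the oscillators contribute to $A^Ty$ and $Av$. Therefore
\[
|A^Ty|\le\varepsilon,\qquad|y|=\sqrt{1-\varepsilon^2},\qquad|Av|\le\varepsilon,\qquad|v|\ge L\varepsilon^2 .
\]
Using $y$ if $\varepsilon\le1/(2\sqrt L)$ and $v$ otherwise gives $\gamma\le2L^{-1/2}$.

\subsection{Case 4: $2\le p\le m-2$}
Take two biased integrators, $p-2$ double integrators and $r-1$ oscillators. The count of singular values is $p+2(r-1)\ge m$. For $j=1,2$, the complex vectors $y_j=\mathbf e_j+(\mathrm i/L)\mathbf k_j$ satisfy
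\[
y_j^T(A-\mathrm iI)=(\mathrm i\mathbf w_j+\mathbf k_j)^T/L .
\]
Each oscillator adds an exact left null vector of $A-\mathrm iI$. These $r+1$ vectors lie in different blocks and in the complexification of $\cU$, so $\sigma_m([K,\ G-\mathrm iI])\le\sqrt2/L$. Every $N$ is also a compression of this complex matrix. Hence $\gamma\le\sqrt2/L$.

\begin{thebibliography}{99}
\bibitem{AP} K.~F. Alvin and K.~C. Park. Second-order structural identification procedure via state-space-based system identification. \emph{AIAA J.} 32, 1994.
\bibitem{Ho} P.~R. Houlston. Extracting second order system matrices from state space system. 2006. Repository@Nottingham, output 1018303.
\bibitem{SL} B. Salimbahrami and B. Lohmann. Folding a first order system to a second order form. Report, University of Bremen, 2004.
\bibitem{CV} Y. Chahlaoui and P. Van Dooren. First/second order transformation system. Tentative proof. MIMS EPrint 2008.77.
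\bibitem{MK} J. Mayet and B. Kammermeier. Mechanical normal form of first order state-space systems. arXiv:2109.13687, 2021.
\bibitem{De} J.~W. Demmel. On condition numbers and the distance to the nearest ill-posed problem. \emph{Numer. Math.} 51, 1987.
\bibitem{St} J.~G. Stampfli. The norm of a derivation. \emph{Pacific J. Math.} 33, 1970.
\bibitem{BBS} A.~F. Ber, M.~J. Borst and F.~A. Sukochev. Commutator estimates for normal operators in factors with applications to derivations. arXiv:2304.10775, 2023.
\bibitem{Ch} T. Chen, E.~N. Epperly, R.~A. Meyer, C. Musco and A. Rao. Does block size matter in randomized block Krylov low-rank approximation? arXiv:2508.06486, 2025.
\bibitem{GE} M. Gu and S.~C. Eisenstat. Efficient algorithms for computing a strong rank-revealing QR factorization. \emph{SIAM J. Sci. Comput.} 17, 1996.
\bibitem{GT} S.~A. Goreinov and E.~E. Tyrtyshnikov. The maximal-volume concept in approximation by low-rank matrices. \emph{Contemp. Math.} 280, 2001.
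\bibitem{BS} R. Bhatia and P. \v{S}emrl. Orthogonality of matrices and some distance problems. \emph{Linear Algebra Appl.} 287, 1999.
\bibitem{ACGZ} R. Aron, A. Cardwell, D. Garc\'ia and I. Zalduendo. A multilinear Phelps' lemma. \emph{Proc. Amer. Math. Soc.} 135, 2007.
\bibitem{Ei} R. Eising. Between controllable and uncontrollable. \emph{Systems Control Lett.} 4, 1984.
\end{thebibliography}
\end{document}
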